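# Asymptotically Exact Prediction Error of Quantum Machine Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about a quantum machine learning (QML) model is how well it can predict after seeing $N$ examples. For models with $T$ trainable rotation angles, the known answer is $T/N$ up to logarithmic factors. We determine these factors and the leading constant. If each angle is used at most $M$ times and the labels and the observable are bounded by one, the worst-case minimax prediction error is
$$(1+o(1))\,\frac{T}{N}\,\ln\!\big(M^2\,T\,\min\{T,\ln N\}\big)$$
as $T\to\infty$ and $N/(T\ln(MT))\to\infty$. The upper bound holds for every data re-uploading model and every data distribution. The lower bound is attained, for all these $N$, by one linear model. We also find the exact order of the prediction error of the empirical risk minimizer. It is $T\ln(MT)/N$ when the model contains the target function, but it can decay as slowly as $N^{-1/2}$ otherwise.

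## I. Introduction

Quantum machine learning (QML) fits parameterized quantum circuits to labeled data [1, 2]. Data are costly to produce and to load into a quantum device, so one wants to know how many examples a circuit of a given size requires.

The error of a trained model has three sources. The *approximation error* arises when the circuit cannot express the target function. The *optimization error* arises when training misses the best parameters. The *prediction error*, or excess risk, arises because the training set is finite. This work concerns the prediction error, as a function of the sample size $N$, the number $T$ of trainable parameters, and the number $M$ of times a parameter may be used.

Most earlier work approaches this quantity through the generalization error. Caro et al. [4] bounded the latter by $O(\sqrt{T\ln(MT)/N})$. A recent report by Senge [5, Sec. 10.30.1] states that this is tight, because such circuits can shatter $\Theta(T\ln(MT))$ points with constant margin. Chen, Jiao, Li, Lu and Yang [3] studied the prediction error directly, for $M=1$. Their main theorem is an upper bound $\tilde O(T/N)$ for the empirical risk minimizer, accompanied by a lower bound $\Omega(T/N)$. Their argument loses a factor $\ln N$, and for data re-uploading models their bound also grows with the input dimension and the bit precision of the inputs. For general classes with parametric covering numbers, a factor $\ln N$ is unavoidable [6].

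We close the gap, including the constant. For $M=1$, the optimal prediction error is asymptotic to $T\ln T/N$ when $T\ln T\ll N\le\mathrm{poly}(T)$. It is asymptotic to $(1+a)T\ln T/N$ when $N=\exp(T^a)$ with $0<a\le1$, and to $2T\ln T/N$ for all larger $N$. Thus the sample size enters only through a term $\ln\ln N$, which is necessary and eventually saturates. The order $T\ln(MT)/N$ of the lower bound is what the shattering result of [5] leads one to expect. Our contributions are the upper bounds without $\ln N$ and the exact asymptotics on both sides. We also show that the bound of [3] needs an assumption on the approximation error, and we give the tight bound that holds without it.

The proofs rest on three ingredients: a sharp estimate of the local packing entropy of QML models, a learning strategy that converts this entropy into prediction error without losing a constant factor, and a circuit for which both steps are tight.

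## II. Results

*Problem formulation.* A *$(T,M)$-model* prepares a state $\rho_\theta(x)$ from an input $x\in\mathcal X$ and parameters $\theta\in\mathbb R^T$. Each $\theta_j$ enters at most $M$ gates, each of the form $e^{-i\theta_jP/2}$ with $P$ a Pauli string. The initial state and all other operations are arbitrary and may depend measurably on $x$, but not on $\theta$. The hypothesis space is
$$\mathcal H=\{f_\theta:\theta\in\mathbb R^T\},\qquad f_\theta(x)=\operatorname{Tr}[\mathcal O\rho_\theta(x)],\qquad\|\mathcal O\|\le1 .$$
This includes data re-uploading models of any width and depth, with or without noise. The model is *linear* if only the initial state depends on $x$. A general two-qubit gate can be written with 15 rotations [7], so our upper bounds apply to $T$ such gates after replacing $T$ by $15T$.

The training set $S$ consists of $N$ independent samples from a distribution $\mathcal P$ on $\mathcal X\times[-1,1]$. The risk and the prediction error of a function $f$ are
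$$R(f)=\mathbb E_{\mathcal P}(f(x)-y)^2,\qquad \mathcal E_P(f)=R(f)-\min_\theta R(f_\theta).$$
A *strategy* $\mathcal A$ maps $S$ to a function on $\mathcal X$. It is *proper* if this function always lies in $\mathcal H$. An example is the empirical risk minimizer $f_{\hat\theta_S}$, which minimizes the squared loss on $S$ over $\mathcal H$. The best guarantee available for all models is
$$\mathfrak R(T,M,N)=\sup_{(T,M)\text{-models}}\ \inf_{\mathcal A}\ \sup_{\mathcal P}\ \mathbb E_S\big[\mathcal E_P(\mathcal A(S))\big].$$
Throughout, $T,N\ge3$ and $M\ge1$. The letters $C,c$ denote positive universal constants, and
$$K=\min\{T,\ln N\},\qquad \Lambda=T\ln(M^2TK),\qquad D=T\ln(MT).$$
Note that $D\le\Lambda\le2D$.

*Main results.* Our first result is an upper bound with leading constant one.

**Theorem 1.** *For every $(T,M)$-model there is a strategy $\mathcal A$ such that, for every distribution $\mathcal P$ on $\mathcal X\times[-1,1]$,*
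$$\mathbb E_S\big[\mathcal E_P(\mathcal A(S))\big]\le\frac{\Lambda+CT\ln\ln(MT)}{N}.$$

The bound does not depend on the number of qubits, the depth, the encoding or the precision of the inputs.

For the lower bound we draw $x$ from a distribution $\mu$ and label it using a target $f_\theta\in\mathcal H$. With *binary labels*, $y\in\{-1,1\}$ has mean $f_\theta(x)$, and we set $\sigma=1$. With *Gaussian labels*, $y$ is $f_\theta(x)$ plus independent centered Gaussian noise of variance $\sigma^2$. The latter is the Gaussian denoise problem of [3].

**Theorem 2.** *For each $T\ge16$ and $M\geq 1$ there are a linear $(T,M)$-model and a distribution $\mu$ on a finite input set with the following property. For all $\delta,\sigma>0$ there is $T_0=T_0(\delta,\sigma)$ such that, if $T\ge T_0$ and $N\ge T_0D$, then for either kind of labels*
$$\inf_{\mathcal A}\sup_\theta\ \mathbb E_S\big[R(\mathcal A(S))-R(f_\theta)\big]\ge(1-\delta)\frac{\sigma^2\Lambda}{N}.$$

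Binary labels are covered by Theorem 1, so the two theorems give
$$\mathfrak R(T,M,N)=(1+o(1))\,\frac TN\ln\!\big(M^2T\min\{T,\ln N\}\big)\tag{1}$$
as $T\to\infty$ and $N/D\to\infty$, uniformly in $M$.

The strategy in Theorem 1 is not proper. Our last result shows that this is necessary, and determines the performance of the estimator studied in [3]. Write $f_{\mathcal P}(x)=\mathbb E[y\mid x]$, and call $\min_\theta\mathbb E(f_\theta(x)-f_{\mathcal P}(x))^2$ the *approximation error*.

**Theorem 3.** *Let $0\le\Delta\le1$.*

*(a) For every $(T,M)$-model and every $\mathcal P$ with approximation error at most $\Delta$,*
$$\mathbb E_S\big[\mathcal E_P(f_{\hat\theta_S})\big]\le C\left(\frac DN+\sqrt{\frac{\Delta D}{N}}\right).$$
*For Gaussian labels the left side is at most $C(1+\sigma^2)D/N$.*

*(b) If $T\ge C$ and $N\ge CD$, there is a linear $(T,M)$-model for which every proper strategy has expected prediction error at least $c\big(D/N+\sqrt{\Delta D/N}\big)$ on some $\mathcal P$ with approximation error at most $\Delta$. For $\Delta=1$ the model does not depend on $N$.*

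For $\Delta=0$ and $M=1$, part (a) replaces the bound $\tilde O(T/N)$ of [3, Theorem 1] by the optimal $O(T\ln T/N)$. Part (b) shows that the bound of [3] cannot hold for arbitrary distributions. Its proof uses $\mathbb E(f_\theta-f_{\theta^*})^2\le2\,\mathcal E_P(f_\theta)$, where $\theta^*$ minimizes the risk. This inequality holds if $f_{\mathcal P}\in\mathcal H$ or if $\mathcal H$ is convex, but not in general. That nonconvexity slows down proper strategies is a classical observation [8].

## III. Discussion

Equation (1) gives the exact worst-case statistical cost of a trainable angle. Each angle contributes $\ln T$ because it can be read jointly with the other angles, $2\ln M$ because it is reused, and $\ln\min\{T,\ln N\}$ because very weak signals become visible as $N$ grows. The cost is the same whether or not the model contains the target, provided that improper strategies are allowed.

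The results have three limits. First, they describe the worst architecture, and a particular circuit may need fewer samples. Second, the strategy of Theorem 1 is not computationally efficient, and, as in [3], we assume that the values $f_\theta(x)$ can be evaluated exactly. Third, we do not determine the leading constant for $N=O(D)$, for Gaussian labels, or for the empirical risk minimizer.

## Methods

The main technical step is the following estimate. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. A *$\rho$-packing* is a set whose points are at distance more than $\rho$ from each other.

**Proposition 1.** *Let $\mathcal H$ come from a $(T,M)$-model, let $\nu$ be a probability measure on $\mathcal X$, and let $g\in L^2(\nu)$ and $0<\rho\le r$. Every $\rho$-packing of $\{f\in\mathcal H:\|f-g\|_\nu\le r\}$ has at most*
$$\Big[CM\sqrt{Tk_\rho}\,\ln(MT)\,(r/\rho)^2\Big]^T$$
*points, where $k_\rho=\min\{T,\lceil\ln(e+4/\rho)\rceil\}$.*

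To prove it, we approximate $\mathcal H$ by about $(M\sqrt{T/k})^T$ polynomial images of degree $k\approx\ln(1/\rho)$, each of which holds about $k^T$ separated points. The count for one image is a routine combination of Warren's theorem [9] with Dudley's random separation argument [10]. See [11] for related covering bounds and [12] for the use of Warren's theorem for quantum circuits. Taylor polynomials are known to approximate circuit outputs on average over patches of width $T^{-1/2}$ [13]. We need an approximation at every parameter vector, and obtain it by randomizing the center of the expansion. The proof is in Appendix B.

*Proof sketch of Theorem 1.* We run Vovk's aggregating algorithm [14] on a countable family of experts. The convex-hull form of chaining [15] writes each hypothesis as a low-variance mixture of these experts (see [16] for another use of chaining in online regression). Mixing with a preliminary estimator, as in Audibert's star algorithm [17], gives a negative quadratic term that pays for distant hypotheses. We pass to random inputs by the transductive online-to-batch conversion (see [18]) and define the preliminary estimator recursively. The proof is in Appendix C.

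*Proof sketch of Theorem 2.* Entangled states measure integer combinations of the angles, as in quantum metrology [19]. We split the angles into $k$ blocks and prescribe the Hadamard transform of each block, multiplied by $M$, modulo $2\pi$. The prescribed values encode permutations, worth about $T\ln k$ nats. The choice of a preimage encodes another $T\ln(M\sqrt{T/k})$ nats. A strong converse argument in the style of Wolfowitz [20] charges $2\sigma^2/N$ for each nat. The proof is in Appendix D.

*Proof sketch of Theorem 3.* Part (a) combines Proposition 1 with offset symmetrization [21]. For part (b), the target is a hypothesis multiplied by a small number, so that all hypotheses have nearly the same risk. The proof is in Appendix E.

## Appendix A: Preliminaries

We write $[n]=\{1,\dots,n\}$. Conjugation by $e^{-i\theta_jP/2}$ is an affine function of $(\cos\theta_j,\sin\theta_j)$. Hence every $(T,M)$-model has the following property, which is all that our upper bounds use.

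**(P)** For each $x$, the map $\theta\mapsto f_\theta(x)$ is a real trigonometric polynomial of degree at most $M$ in each variable, bounded by $1$ on $\mathbb R^T$.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, Bernstein's inequality $\sup|g'|\le M\sup|g|$ for complex trigonometric polynomials of degree at most $M$, and the following three results.

**Lemma 1** (Warren [9]). *Let $m\ge T$ and $d\ge1$. Any $m$ real polynomials of degree at most $d$ on $\mathbb R^T$ realize at most $(4edm/T)^T$ sign vectors in $\{-1,1\}^m$.*

**Lemma 2** (Aggregating algorithm [14]). *Let $(e_j)$ be a countable family of vectors in $\mathbb R^m$, with weights $w_j>0$ satisfying $\sum_jw_j\le1$. There is a rule that computes $\hat y_t\in[-1,1]$ from this family and $y_1,\dots,y_{t-1}$, such that for all $y\in[-1,1]^m$ and all $j$,*
$$\sum_{t=1}^m(\hat y_t-y_t)^2\le\sum_{t=1}^m(e_{j,t}-y_t)^2+2\ln(1/w_j).$$

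This is the $1/2$-mixability of the squared loss on $[-1,1]$. Entries of $e_j$ outside $[-1,1]$ are clipped first, which only decreases their loss.

**Lemma 3** (Dudley's inequality [22, Thm. 8.1.6]). *Let $(Z_h)$ be a separable process on a metric space $(\mathcal G,d)$, with sub-Gaussian increments $\|Z_h-Z_{h'}\|_{\psi_2}\le d(h,h')$. Let $\mathcal N(\rho)$ be the covering number of $\mathcal G$ at radius $\rho$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{h,h'}|Z_h-Z_{h'}|\le C\Big(\int_0^\infty\sqrt{\ln\mathcal N(\rho)}\,d\rho+u\operatorname{diam}\mathcal G\Big).$$

## Appendix B: Bounds for the local packing entropy of QML models

### 1. Polynomial images

**Lemma 4.** *Let $E$ be a finite-dimensional Euclidean space. Let $p:\mathbb R^T\to E$ and $q:\mathbb R^T\to(0,\infty)$ be polynomial maps of degree at most $d$, where $d\ge1$. For $0<\rho\le r$, a $\rho$-packing of the image of $p/q$ that lies in a ball of radius $r$ has at most $[Cd\ln(2d)(r/\rho)^2]^T$ points.*

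*Proof.* Let $v_1,\dots,v_J$ be the packing and $g$ the center of the ball. We may assume $s:=(\ln J)/T>1$. The vectors $\tilde v_i=(v_i-g,r)\in E\times\mathbb R$ have norm at most $\sqrt2r$. Any two of them span a parallelogram of area at least $r\|v_i-v_j\|>r\rho$, so their angle is at least $\rho/(2r)$. A standard Gaussian linear functional therefore gives them opposite signs with probability at least $\rho/(2\pi r)$.

Take $m=\lceil4\pi(r/\rho)\ln J\rceil$ independent functionals. Then $T\le m\le14(r/\rho)\ln J$. Since $\binom J2e^{-m\rho/(2\pi r)}<1$, some choice gives the $\tilde v_i$ distinct sign vectors in $\{-1,1\}^m$.

For $v=p(t)/q(t)$, a functional has the same sign on $\tilde v$ as on $(p(t)-q(t)g,\,q(t)r)$, where its value is a polynomial in $t$ of degree at most $d$. Lemma 1 gives $e^s\le as$ with $a=56e\,dr/\rho$. Since $s\le e^{s/2}$, we get $s\le2\ln a$. Hence
$$J^{1/T}=e^s\le2a\ln a\le Cd\ln(2d)(r/\rho)^2.\qquad\square$$

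### 2. Low-degree approximation

Let $p_\phi(\theta)\in L^2(\nu)$ be the Taylor polynomial of $\theta\mapsto f_\theta$ at $\phi$, truncated at total degree $k$.

**Lemma 5.** *For each integer $1\le k\le T$ there is a set $\Phi$ of at most $(128M\sqrt{T/k})^T$ points such that, for every $\nu$ and every $\theta\in[0,2\pi]^T$, some $\phi\in\Phi$ satisfies $\|f_\theta-p_\phi(\theta)\|_\nu\le e^{-k}$.*

*Proof.* Let $Q=\lceil40\pi M\sqrt{T/k}\rceil$, $h=2\pi/Q$ and $\Phi=\{0,h,\dots,2\pi\}^T$. Round each $\theta_j$ independently to an adjacent grid value $\phi_j$, so that $\mathbb E\phi_j=\theta_j$. The coordinates of $\zeta=\phi-\theta$ are independent, centered and bounded by $h$. Fix $x$. We claim that
$$\mathbb E|f_{\theta+w\zeta}(x)|^2\le\exp(4TM^2|w|^2h^2)\qquad\text{for all }w\in\mathbb C.\tag{B1}$$

Put $u=2M|w|h$. Let $g$ be a complex trigonometric polynomial in two variables, of degree at most $M$ in each. Then
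$$g(\theta_j+w\zeta_j,\theta_j+\bar w\zeta_j)=\sum_{n\ge0}\frac{\zeta_j^n}{n!}(w\partial_1+\bar w\partial_2)^ng(\theta_j,\theta_j).$$
By Bernstein's inequality, the $n$th term has modulus at most $(u^n/n!)\sup_{\mathbb R^2}|g|$. The term $n=1$ has mean zero. So the mean of the left side has modulus at most $(e^u-u)\sup|g|\le e^{u^2}\sup|g|$.

Now let $G(a,b)=f_a(x)f_b(x)$, so that $|f_{\theta+w\zeta}(x)|^2=G(\theta+w\zeta,\theta+\bar w\zeta)$. Substitute and average in the pairs $(a_j,b_j)$ one at a time. Each step leaves a trigonometric polynomial of the same kind in the remaining variables, and multiplies the supremum over real arguments by at most $e^{u^2}$. Initially this supremum is at most $1$ by (P). This proves (B1).

The function $F(z)=f_{\theta+(1-z)\zeta}(x)=\sum_na_nz^n$ is entire. It satisfies $F(1)=f_\theta(x)$ and $\sum_{n\le k}a_n=p_\phi(\theta)(x)$. Cauchy's estimate on the circle $|z|=9$ gives
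$$|f_\theta(x)-p_\phi(\theta)(x)|^2\le81^{-k}\,\frac1{2\pi}\int_0^{2\pi}|F(9e^{it})|^2\,dt .$$
On this circle $|1-z|\le10$, and $h^2\le k/(400M^2T)$. By (B1), the expectation of the right side is at most $81^{-k}e^k\le e^{-2k}$. Integrating over $x$ gives $\mathbb E\|f_\theta-p_\phi(\theta)\|_\nu^2\le e^{-2k}$, so a suitable $\phi$ exists. $\square$

### 3. Proof of Proposition 1

By (P), the class $\mathcal H$, its Taylor polynomials and $g$ lie in a finite-dimensional subspace of $L^2(\nu)$. Let $k=\lceil\ln(e+4/\rho)\rceil$.

Suppose first that $k\le T$. By Lemma 5, each packing point is within $\rho/4$ of a point in the image of some $p_\phi$. These new points form a $(\rho/2)$-packing within distance $2r$ of $g$. Apply Lemma 4 to each image, with $q=1$ and $d=k$. The total is at most
$$(128M\sqrt{T/k})^T\,[Ck\ln(2k)(4r/\rho)^2]^T,$$
which is the stated bound.

Suppose next that $k>T$. The packing is finite, so after translating the parameters we may assume that none of its parameter vectors has a coordinate equal to $\pi$ modulo $2\pi$. With $t_j=\tan(\theta_j/2)$ we have $f_\theta=p(t)/q(t)$, where $q(t)=\prod_j(1+t_j^2)^M$ and both degrees are at most $2MT$. Lemma 4 gives the stated bound with $k_\rho=T$. $\square$

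## Appendix C: Proof of Theorem 1

### 1. Prediction on a known list of inputs

Fix inputs $x_1,\dots,x_m$ with $m\le N+1$. Identify functions with their vectors of values, and put $\|v\|^2=\frac1m\sum_tv_t^2$.

**Lemma 6.** *Let $g\in[-1,1]^m$ and $0<\kappa\le1/2$. There is a rule that computes $\hat y_t\in[-1,1]$ from $g$, all $m$ inputs and $y_1,\dots,y_{t-1}$, such that for all $y\in[-1,1]^m$ and $f\in\mathcal H$,*
$$\|\hat y-y\|^2\le\kappa\|g-y\|^2+(1-\kappa)\|f-y\|^2+\frac Bm,$$
*where $B=\Lambda+2T\ln\ln(MT)+CT\ln(1/\kappa)$.*

*Proof.* By continuity we may restrict $\mathcal H$ to a countable dense set of parameters. All choices below are made greedily in a fixed enumeration of this set, which makes the rule measurable.

Put $\rho=\sqrt{T/m}$. For integers $i,l\ge0$, let $\mathcal N_{i,l}$ be a maximal $2^{-l}\rho$-packing of $\{f\in\mathcal H:\|f-g\|\le2^i\rho\}$. By maximality it also covers this set at radius $2^{-l}\rho$. Since $1/\rho\le\sqrt N$, we have $k_{2^{-l}\rho}\le C(1+l)K$. Proposition 1 gives
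$$\ln|\mathcal N_{i,l}|\le\Lambda/2+T\ln\ln(MT)+CT(1+i+l).\tag{C1}$$

For $l\ge1$, assign to each point of $\mathcal N_{i,l}$ a parent in $\mathcal N_{i,l-1}$ at distance at most $2^{1-l}\rho$. A point $u_l\in\mathcal N_{i,l}$ then determines its ancestors $u_{l-1},\dots,u_0$. Associate with it the vector
$$v_l=u_0+2^l(u_l-u_{l-1})\quad(l\ge1),\qquad v_0=u_0,$$
so that $\|v_l-u_0\|\le2\rho$. Give the expert $\kappa g+(1-\kappa)v_l$ the weight $2^{-i-l-2}/|\mathcal N_{i,l}|$. These weights sum to at most $1$. Our rule is the rule of Lemma 2 for these experts.

Fix $f$, and let $i\ge0$ be minimal with $\|f-g\|\le2^i\rho$. For $L\ge1$, choose $u_L\in\mathcal N_{i,L}$ within $2^{-L}\rho$ of $f$, and consider its ancestors. Put $\lambda_0=2^{-L}$ and $\lambda_l=2^{-l}$ for $1\le l\le L$. Then
$$\sum_l\lambda_l=1,\qquad\sum_l l\lambda_l\le2,\qquad\sum_l\lambda_lv_l=u_L,$$
$$\sum_l\lambda_l\|v_l-u_L\|^2\le\sum_l\lambda_l\|v_l-u_0\|^2\le4T/m .$$
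Average the guarantees of Lemma 2 for these $L+1$ experts with coefficients $\lambda_l$. Using (C1) and letting $L\to\infty$, we obtain
$$\|\hat y-y\|^2\le\|\kappa g+(1-\kappa)f-y\|^2+\frac{\Lambda+2T\ln\ln(MT)+C_1T(1+i)}m$$
with $C_1$ universal. The first term on the right equals
$$\kappa\|g-y\|^2+(1-\kappa)\|f-y\|^2-\kappa(1-\kappa)\|f-g\|^2 .$$
If $i=0$, we are done. If $i\ge1$, minimality gives $\|f-g\|^2>4^{i-1}T/m$. The lemma then follows from $\sup_{i\ge1}[C_1(1+i)-\kappa4^{i-1}/2]\le C\ln(1/\kappa)$. $\square$

### 2. The learning strategy

Put $\alpha=1/(2\ln(MT))<1/2$ and $\kappa=\alpha^2/2$, so that $B\le\Lambda+CT\ln\ln(MT)$. We define strategies $\mathcal A_n$ for $n\le N$ examples recursively, starting from $\mathcal A_0=0$.

For $n\ge1$, let $n_1=\lfloor\alpha n\rfloor$, and let $g$ be the output of $\mathcal A_{n_1}$ on the first $n_1$ examples. Put $m=n-n_1+1$. To predict at $x$, take $t\in[m]$ and insert $x$ at position $t$ among the remaining $m-1$ examples. Compute the prediction $\hat y_t$ of Lemma 6 for this list, which does not require a label for $x$. The value of $\mathcal A_n$ at $x$ is the average of these predictions over $t$.

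Let $e_n$ be the expected prediction error of $\mathcal A_n$. Inserting an independent test example at any position produces a list with law $\mathcal P^{\otimes m}$, independent of $g$. By convexity of the loss, the expected risk of $\mathcal A_n$ is therefore at most $\mathbb E\|\hat y-y\|^2$ for such a list. Lemma 6, with $f$ a risk minimizer in $\mathcal H$, gives
$$e_n\le\kappa e_{n_1}+B/m .$$

We show by induction that $(n+1)e_n\le B/(1-\alpha)^2$. This holds for $n=0$, since $e_0\le1$. For $n\ge1$ we have $n_1+1\ge\alpha(n+1)/2$ and $m\ge(1-\alpha)(n+1)$, so
$$(n+1)e_n\le\frac{\alpha B}{(1-\alpha)^2}+\frac B{1-\alpha}=\frac B{(1-\alpha)^2}.$$
Finally, $(1-\alpha)^{-2}\le1+6\alpha$ and $\alpha\Lambda\le T$. Hence $Ne_N\le\Lambda+CT\ln\ln(MT)$. $\square$

## Appendix D: Proof of Theorem 2

Norms and inner products in this appendix are those of $L^2(\mu)$. For both kinds of labels, $R(\hat f)-R(f_\theta)=\|\hat f-f_\theta\|^2$.

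### 1. Nearly orthogonal targets

**Lemma 7.** *For $0<\eta\le1/12$ there is $\lambda_0=\lambda_0(\eta)\ge1$ with the following property. Let $\lambda\ge\lambda_0$ and $\varepsilon^2=2(1-3\eta)\sigma^2\lambda/N$. Let $\mathcal X_0\subseteq\mathcal X$, let $(F_v)_{v\in V}$ be a finite family with $|F_v|\le\eta\sigma$, and put $h_v=F_v\mathbf 1_{\mathcal X_0}$. Assume that:*

1. *$\|h_v\|=\varepsilon$ for every $v$.*
2. *For every $v$, at most $e^{-\lambda}|V|$ indices $v'$ satisfy $\langle h_v,h_{v'}\rangle>\eta\varepsilon^2/2$.*
3. *Some function $g_0$, vanishing on $\mathcal X_0$ and bounded by $\eta\sigma$, satisfies $\|F_v-h_v-g_0\|^2\le\eta^2\sigma^2/N$ for every $v$.*

*If $v$ is uniform on $V$ and $S$ is labeled using the target $F_v$, then every estimator $\hat f$ satisfies*
$$\mathbb E\|(\hat f-F_v)\mathbf 1_{\mathcal X_0}\|^2\ge2(1-6\eta)\sigma^2\lambda/N .$$

*Proof.* For a function $g$, let $L(g)=\{v:\|g-h_v\|^2<(1-\eta)\varepsilon^2\}$. If $v\in L(g)$, then
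$$2\langle g,h_v\rangle>\|g\|^2+\eta\varepsilon^2\ge2\sqrt\eta\,\varepsilon\|g\|.$$
So if $L(g)$ is nonempty, the average $\bar h$ of $h_v$ over $L(g)$ satisfies $\|\bar h\|^2\ge\eta\varepsilon^2$. Assumptions 1 and 2 give $\|\bar h\|^2\le\eta\varepsilon^2/2+\varepsilon^2e^{-\lambda}|V|/|L(g)|$. Thus
$$|L(g)|/|V|\le2e^{-\lambda}/\eta\qquad\text{for every }g.\tag{D1}$$

Let $Q_v$ and $Q_0$ be the laws of $S$ for the targets $g_0+h_v$ and $g_0$. The log-likelihood ratio $Z_v=\ln(dQ_v/dQ_0)$ is a sum of $N$ independent terms. Put $u=h_v(x)/\sigma$. Under $Q_v$, a term is $\ln(1+yu)$ for binary labels, and $uZ+u^2/2$ with $Z$ standard normal for Gaussian labels. Its mean given $x$ is $\sum_{j\ge1}u^{2j}/(2j(2j-1))$ or $u^2/2$, respectively. Since $|u|\le\eta$, in both cases the mean is at most $(1+\eta)u^2/2$ and the second moment is at most $4u^2$.

Hence, under $Q_v$, we have $\mathbb EZ_v\le(1-2\eta)\lambda$ and $\operatorname{Var}Z_v\le8\lambda$. Split according to whether $Z_v>(1-\eta)\lambda$. Chebyshev's inequality, a change of measure and (D1) give
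$$\frac1{|V|}\sum_vQ_v\big(v\in L(\hat f\mathbf 1_{\mathcal X_0})\big)\le\frac8{\eta^2\lambda}+e^{(1-\eta)\lambda}\,\frac{2e^{-\lambda}}\eta\le\eta,$$
provided that $\lambda_0$ is large enough.

The divergence between label distributions with means $a,a'\in[-\eta\sigma,\eta\sigma]$ is at most $2(a-a')^2/\sigma^2$. For binary labels this follows from $\mathrm{KL}\le\chi^2=(a-a')^2/(1-a'^2)$. By assumption 3 and Pinsker's inequality, the true law of $S$ given $v$ is within total variation $\eta$ of $Q_v$. So the squared error on $\mathcal X_0$ is at least $(1-\eta)\varepsilon^2$ with probability at least $1-2\eta$. Since $(1-\eta)(1-2\eta)(1-3\eta)\ge1-6\eta$, the lemma follows. $\square$

### 2. The linear QML model

Let $T'=T-\lfloor\log_2T\rfloor-2$. The $T$ parameters are a vector $\vartheta\in\mathbb R^{T'}$, an angle $\tau_0$, and an angle $\tau_b$ for each power of two $1\le b\le T$. There are two types of inputs.

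An input of *type I* is a pair $(s,u)$ with $s\in\{-M,\dots,M\}^{T'}$ and $u\in\{0,\pi/2\}$. Its output is
$$f_\theta(s,u)=\cos\tau_0\,\cos(\langle s,\vartheta\rangle-u).\tag{D2}$$

For a power of two $b\le T'$, put $k=\lfloor T'/b\rfloor$ and $k'=k-\lceil k/\ln T\rceil$. Split the first $kb$ coordinates of $\vartheta$ into blocks $\vartheta^{(1)},\dots,\vartheta^{(k)}\in\mathbb R^b$. Let $H_b$ be a Hadamard matrix of order $b$, so its entries are $\pm1$ and $H_b^\top H_b=bI$. For $t\in[k]$, put $\omega_t=t(MT)^{-4}$ and
$$c_t=\prod_{r\in[k]\setminus\{t\}}\sin^2\frac{\omega_r-\omega_t}2\ \ge\ \big(4(MT)^4\big)^{-2k}\ \ge\ (MT)^{-10k}.$$
An input of *type II* is a tuple $(b,q,i,t)$ with $q\in[b]$, $i\in[k']$ and $t\in[k]$. Its output is
$$f_\theta(b,q,i,t)=\cos\tau_b\,\frac{(MT)^{-10k}}{c_t}\prod_{j\in[k]\setminus\{i\}}\sin^2\frac{M(H_b\vartheta^{(j)})_q-\omega_t}2 .\tag{D3}$$

The distribution $\mu$ gives mass $1/2$ to each type and is uniform within each type. There are at most $\sum_bT^2/b\le2T^2$ inputs of type II, so each has mass $p\ge1/(4T^2)$.

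**Lemma 8.** *Equations (D2) and (D3) define a linear $(T,M)$-model.*

*Proof.* Give each parameter $\theta_j$ its own $M$ qubits, and apply $e^{-i\theta_jZ/2}$ to each of them. These are all the gates of the model.

Consider any subset of the parameters. For a vector $a$ with entries in $\{0,\dots,M\}$ indexed by this subset, let $|a\rangle$ be a basis state with $a_j$ ones among the qubits of $\theta_j$. Up to a global phase, the gates multiply it by $e^{i\langle a,\theta\rangle}$. Let $s$ have entries in $\{-M,\dots,M\}$, with positive and negative parts $s^+,s^-$. Using one ancilla, take the state and the observable
$$\frac{|0,s^-\rangle+|1,s^+\rangle}{\sqrt2},\qquad O=e^{-iu}|0,s^-\rangle\langle1,s^+|+\text{h.c.}$$
After the gates, $O$ has expectation $\cos(\langle s,\theta\rangle-u)$, and $(I-O)/2$ has expectation $\sin^2((\langle s,\theta\rangle-u)/2)$. Both observables have norm at most $1$.

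Apart from a constant of size at most $1$, the factors in (D2) and in (D3) have these forms and involve disjoint sets of parameters. Taking tensor products gives, for each input $x$, a state $|\psi_x\rangle$ and an observable $O_x$ with $\|O_x\|\le1$ that produce the required output. Encode $x$ as $|x\rangle|\psi_x\rangle$ and measure $\mathcal O=\sum_x|x\rangle\langle x|\otimes O_x$. $\square$

### 3. The minimax risk

Fix $\sigma$ and $0<\eta\le1/12$. Asymptotic notation refers to $T\to\infty$, uniformly in $M$ and $N$.

*Choice of scale.* Let $k_0=\max\{\ln T,\ K/(23\ln(MT))\}$, and let $b$ be the power of two in $[T'/k_0,\,2T'/k_0)$. Define $k,k'$ as above, and put $n=kb$. Then $k_0/2-1<k\le k_0$. Since $k_0\to\infty$ and $k_0=o(T)$,
$$b\to\infty,\qquad n\sim T,\qquad k'\sim k,\qquad\ln k\ge\ln K-\ln\ln(MT)-O(1).\tag{D4}$$
With $\beta=\sqrt{15\ln(2/\eta)}$, define
$$\lambda_1=n\ln\frac{M\sqrt b}{5\beta+5}-\beta^2\ln(8Mn),\qquad\lambda_2=\ln(k-k'+1).$$
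For large $T$ we have $\lambda_0\le\lambda_1\le D$.

*Choice of amplitudes.* Define $a_1,a_2\ge0$ by
$$\frac{a_1^2}4=2(1-3\eta)\frac{\sigma^2\lambda_1}N,\qquad p\,a_2^2=2(1-3\eta)\frac{\sigma^2\lambda_2}N\,\mathbf 1[\lambda_2\ge\lambda_0].$$
Since $N\ge T_0D$, we have $a_1\le\min\{1,\eta\sigma\}$ when $T_0$ is large.

If $k\le\ln T$, then $\lambda_2=\ln2<\lambda_0$ and $a_2=0$. Otherwise $k\le k_0=K/(23\ln(MT))$, so $N\ge(MT)^{23k}$. For large $T$ this gives
$$a_2^2\le8\sigma^2T^2\ln T/N\le T^3/N\le(MT)^{-20k}.$$
In either case $a_2\le(MT)^{-10k}\le\eta\sigma$. We may therefore set $\cos\tau_0=a_1$ and $\cos\tau_b=(MT)^{10k}a_2$. For all other powers of two $b'$, set $\cos\tau_{b'}=0$.

*The prior.* Let $V$ be the kernel of the integer matrix $M(I_k\otimes H_b)$ acting on $(\mathbb R/2\pi\mathbb Z)^n$. Its size is the absolute value of the determinant, $|V|=(M\sqrt b)^n$. Draw $v$ uniformly from $V$.

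Independently for each $q\in[b]$, draw a permutation $\pi_q$ of $[k]$ whose first $k'$ values form a uniformly random injection and whose other values are in increasing order. Define $\xi\in\mathbb R^n$ blockwise by
$$\xi^{(j)}=(MH_b)^{-1}\big(\omega_{\pi_q(j)}\big)_{q\in[b]}.$$
Pad $v$ and $\xi$ with zeros, and set $\vartheta=v+\xi$. Then $M(H_b\vartheta^{(j)})_q\equiv\omega_{\pi_q(j)}$ modulo $2\pi$. The product in (D3) therefore equals $c_t$ if $\pi_q(i)=t$, and has a zero factor otherwise. Hence
$$f_\theta(b,q,i,t)=a_2\,\mathbf 1[\pi_q(i)=t].\tag{D5}$$
Moreover $\|\xi\|_\infty\le\omega_k/M$, so every input of type I satisfies
$$|\langle s,\xi\rangle|\le(MT)^{-2}.\tag{D6}$$

*Error on inputs of type I.* Condition on the permutations, and let $\mathcal X_0$ be the set of inputs of type I. We apply Lemma 7 with $\lambda=\lambda_1$. Assumption 3 holds because (D5) does not depend on $v$. Averaging over $u$ and $s$ gives
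$$\langle h_v,h_{v'}\rangle=\frac{a_1^2}4\prod_{j=1}^n\psi(v_j-v_j'),\qquad\psi(w)=\frac1{2M+1}\sum_{s=-M}^M\cos(sw)=\frac{\sin((2M+1)w/2)}{(2M+1)\sin(w/2)} .$$
In particular, assumption 1 holds.

For $|w|\le2\pi/(2M+1)$, the inequality $\cos z\le1-2z^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le\psi(w)\le1-M^2w^2/15$. For the other $w\in[-\pi,\pi]$ we have $|\psi(w)|\le\pi/((2M+1)|w|)\le1/2$. So $|\psi(w)|\le\exp(-\min\{1,M^2w^2\}/15)$ on $[-\pi,\pi]$.

Represent $v-v'$ by $w\in[-\pi,\pi)^n$, and suppose that $\prod_j\psi(w_j)>\eta/2$. Then
$$\sum_j\min\{1,M^2w_j^2\}\le\beta^2 .$$
Round each entry of $Mw$ toward zero. The result is an integer vector $z$ with $\|Mw-z\|_2\le\beta$ and at most $\beta^2$ nonzero entries, each of modulus at most $\pi M$. There are at most $(8Mn)^{\beta^2}$ such vectors.

The vector $Mw$ lies in $2\pi(I_k\otimes H_b)^{-1}\mathbb Z^n$, an isometric copy of $(2\pi/\sqrt b)\mathbb Z^n$. Since $b\le n$, the number of possibilities for a given $z$ is at most the number of integer points in some ball of radius $\beta\sqrt n$. The unit cubes centered at these points lie in a ball of radius $(\beta+1)\sqrt n$, whose volume is at most $(2\pi e)^{n/2}(\beta+1)^n\le(5\beta+5)^n$.

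Thus there are at most $(8Mn)^{\beta^2}(5\beta+5)^n=e^{-\lambda_1}|V|$ such $v'$, which is assumption 2. The expected squared error on inputs of type I is at least $2(1-6\eta)\sigma^2\lambda_1/N$.

*Error on inputs of type II.* Suppose that $\lambda_2\ge\lambda_0$, and fix $(q,i)\in[b]\times[k']$. Condition on $v$ and on $\pi_{q'}(i')$ for all other $(q',i')\in[b]\times[k']$. Then $\pi_q(i)$ is uniform on $k-k'+1=e^{\lambda_2}$ values, and it determines $\theta$.

Apply Lemma 7 to this family with $\lambda=\lambda_2$ and $\mathcal X_0=\{(b,q,i,t):t\in[k]\}$. By (D5), the restrictions to $\mathcal X_0$ are orthogonal and have squared norm $pa_2^2$. This gives assumptions 1 and 2.

On inputs of type II outside $\mathcal X_0$, the target is fixed by the conditioning, and we let $g_0$ equal it. On inputs of type I, let $g_0(s,u)=a_1\cos(\langle s,v\rangle-u)$. By (D6), the squared distance in assumption 3 is at most
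$$a_1^2(MT)^{-4}\le8\sigma^2D(MT)^{-4}/N\le\eta^2\sigma^2/N$$
for large $T$. So the expected squared error on $\mathcal X_0$ is at least $2(1-6\eta)\sigma^2\lambda_2/N$.

*Conclusion.* The sets $\mathcal X_0$ used above are disjoint. Whether or not $\lambda_2\ge\lambda_0$, every estimator therefore satisfies, on average over the prior,
$$\mathbb E\|\hat f-f_\theta\|^2\ge(1-6\eta)\frac{\sigma^2}N\big[2\lambda_1+2bk'(\lambda_2-\lambda_0)\big].$$
We have $2\lambda_1=n\ln(M^2b)-o(D)$ and $\lambda_2\ge\ln k-\ln\ln T$. By (D4), the bracket is at least
$$n\ln(M^2bk^2)-o(D)=n\ln(M^2nk)-o(D)\ge\Lambda-o(D).$$
Since $D\le\Lambda$, choosing $\eta\le\delta/7$ and then $T_0$ large proves the theorem. $\square$

## Appendix E: Proof of Theorem 3

### 1. Upper bound

Let $\mathcal G=\{f-f_{\mathcal P}:f\in\mathcal H\}\cup\{0\}$. Its elements are bounded by $2$.

**Lemma 9.** *Let $\nu$ be a probability measure on $\mathcal X$. Let $(Z_h)_{h\in\mathcal G}$ be a separable process with $Z_0=0$ and $\|Z_h-Z_{h'}\|_{\psi_2}\le L\|h-h'\|_\nu$. For every $a>0$,*
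$$\mathbb E\sup_{h\in\mathcal G}\big(Z_h-a\|h\|_\nu^2\big)\le CL^2D/a .$$

*Proof.* By scaling we may take $L=1$. Let $W_r=\sup_{\|h\|_\nu\le r}Z_h\ge0$. By Proposition 1, the logarithm of the covering number of this index set at radius $\rho\le r$ is at most $CD+2T\ln(r/\rho)$. Its entropy integral is therefore at most $Cr\sqrt D$, and Lemma 3 gives $\mathbb EW_r^3\le Cr^3D^{3/2}$.

Put $r_j=2^j\sqrt D/a$. Split $\mathcal G$ into shells and use $(W-t)_+\le W^3/t^2$ for $W\ge0$. This gives
$$\mathbb E\sup_h\big(Z_h-a\|h\|_\nu^2\big)\le\mathbb EW_{r_0}+\sum_{j\ge1}\frac{\mathbb EW_{r_j}^3}{a^2r_{j-1}^4}\le\frac{CD}a.\qquad\square$$

Write $P$ and $P_N$ for population and sample means, and put $\zeta=y-f_{\mathcal P}(x)$ and $\hat h=f_{\hat\theta_S}-f_{\mathcal P}$. Comparing the empirical risks of $f_{\hat\theta_S}$ and $f_{\theta^*}$ gives $\mathbb EP_N(\hat h^2-2\zeta\hat h)\le\Delta_0$, where $\Delta_0\le\Delta$ is the approximation error. Since $\mathcal E_P(f_{\hat\theta_S})=P\hat h^2-\Delta_0$, for $0<\gamma\le1$ we obtain
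$$\mathbb E\,\mathcal E_P(f_{\hat\theta_S})\le\gamma\Delta+\mathbb E\sup_{h\in\mathcal G}\Big[Ph^2-\big(1+\tfrac\gamma2\big)P_Nh^2\Big]+\mathbb E\sup_{h\in\mathcal G}\Big[2(1+\gamma)P_N(\zeta h)-\tfrac\gamma2P_Nh^2\Big].$$

In the first supremum, Jensen's inequality lets us replace $P$ by the mean $P_N'$ over an independent sample. The bracket becomes $(1+\frac\gamma4)(P_N'-P_N)h^2-\frac\gamma4(P_N'+P_N)h^2$. Exchanging corresponding points of the two samples according to independent uniform signs $\epsilon_i$ bounds this term by
$$2\,\mathbb E\sup_h\Big[\big(1+\tfrac\gamma4\big)P_N(\epsilon h^2)-\tfrac\gamma4P_Nh^2\Big].$$

Condition on the inputs, and let $\nu$ be their empirical measure. The $\zeta_i$ are independent, centered and bounded by $2$, and $|h^2-h'^2|\le4|h-h'|$. So both $P_N(\epsilon h^2)$ and $P_N(\zeta h)$ satisfy the hypothesis of Lemma 9 with $L=C/\sqrt N$. Hence
$$\mathbb E\,\mathcal E_P(f_{\hat\theta_S})\le\gamma\Delta+\frac{CD}{\gamma N}.$$
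Taking $\gamma=\min\{1,\sqrt{D/(N\Delta)}\}$ proves the first claim of part (a). For Gaussian labels we have $\Delta=0$. We take $\gamma=1$ and use $L=C\sigma/\sqrt N$ for $P_N(\zeta h)$, which proves the second claim. $\square$

### 2. Lower bound for proper strategies

Keep only the inputs of type I, with the uniform distribution, and put $\varphi_\vartheta(s,u)=\cos(\langle s,\vartheta\rangle-u)$. Then $\|\varphi_\vartheta\|^2=1/2$. Define $V$ and $\lambda_1$ as in Appendix D, with $\eta=1/12$, $\sigma=1$ and $k_0=\ln T$. For large $T$ we have $D/3\le\lambda_1\le D$.

Put $a'=\sqrt{3\lambda_1/N}$ and $a=\max\{\sqrt\Delta,a'\}$. If $N\ge CD$, then $a'\le\eta$ and $a\le1$. By the proof of Lemma 8, $\{a\varphi_\vartheta\}$ is the hypothesis space of a linear $(T,M)$-model. For $\Delta=1$ we have $a=1$, so this model does not depend on $N$.

Use binary labels with mean $a'\varphi_v$, where $v$ is uniform on $V$. We have
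$$\|a\varphi_\vartheta-a'\varphi_v\|^2=\tfrac12(a-a')^2+aa'\|\varphi_\vartheta-\varphi_v\|^2 .$$
So the approximation error is $(a-a')^2/2\le\Delta$, and the prediction error of $a\varphi_\vartheta$ is $aa'\|\varphi_\vartheta-\varphi_v\|^2$.

By the count in Appendix D, the family $(a'\varphi_v)_{v\in V}$ satisfies Lemma 7 with $\lambda=\lambda_1$, $\mathcal X_0=\mathcal X$ and $g_0=0$. Suppose that a proper strategy outputs $a\varphi_{\hat\vartheta}$. Applying the lemma to the estimator $a'\varphi_{\hat\vartheta}$ gives $\mathbb E\|\varphi_{\hat\vartheta}-\varphi_v\|^2\ge1/3$. For some $v$, the expected prediction error is therefore at least
$$\frac{aa'}3\ge\frac{a'^2+a'\sqrt\Delta}6\ge\frac16\left(\frac DN+\sqrt{\frac{\Delta D}N}\right).\qquad\square$$
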